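\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\UCB}{\operatorname{UCB}}
\newcommand{\tO}{\widetilde O}
\newcommand{\dn}{$^{\downarrow}$}

\begin{document}

\title{One Player per Slot: Optimal Regret for DCM Bandits When Information Flows Only Down the List}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Dependent Click Model (DCM) bandits in which each of the $K$ slots belongs to a different player, and no player sees anything below its own slot. Since the user reads from the top, no information can travel up the list, even implicitly. We show that for $L\ge4K$ items, nonincreasing termination probabilities $v$ and a long horizon $T$, the minimax regret is $\|v\|_2\sqrt{LT/(1+\|v\|_1)}$ up to logarithmic factors. This holds whether a player sees everything above it or nothing but its own clicks. For the cascade model the rate is the centralized $\sqrt{LT}$, so the loss in $K$ usually attributed to per-slot learners is avoidable. If players see which items are already placed and whether their own slot was examined, $K$ independent copies of one UCB rule attain $\sqrt{LT}$ at every horizon without sharing data. We also determine the exact coefficient of $\log T$ for equal and for strictly decreasing termination probabilities.
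\end{abstract}

\begin{IEEEkeywords}
cascading bandits, dependent click model, ranked bandits, multiplayer learning, information asymmetry
\end{IEEEkeywords}

\section{Introduction}

Cascading bandits~\cite{kveton,combes} and their multi-click extension~\cite{guo,katariya} describe a learner who assembles a list of $K$ items out of $L$ and observes the clicks on all of them. For the cascade model, the minimax regret of such a learner is $\sqrt{LT}$ up to logarithms, whatever the length of the list~\cite{vial}.

Wang, Shih and Chang~\cite{wsc} introduced a multiplayer version, motivated by pages built by several modules that each see part of the feedback. In their model every player controls one coordinate of every item and observes a whole session. We study the case their motivation points to, in which both the page and the feedback are divided: each player owns one slot.

Here the cascade creates an asymmetry of its own. What happens in a slot does not depend on the items below it, so the sabotage signals of~\cite{wsc} can travel in only one direction. One learner per slot is also the architecture of ranked bandits~\cite{radlinski}. Katariya et al.~\cite{katariya} compare its $O(KL)$ regret scaling with their centralized $O(L-K)$ scaling, and report a corresponding gap in experiments. This raises the question of how much of the loss is inherent.

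\paragraph{Our Contribution.}
We answer this question for one-way analogues of the three problems in~\cite{wsc}. Write
\[
\Psi=\frac{\|v\|_2}{\sqrt{1+\|v\|_1}}\le1 .
\]
\begin{itemize}
\item \textbf{Problem A\dn\ (feedback from above).} Every protocol has worst-case regret $\widetilde\Omega(\Psi\sqrt{LT})$, even if players also see the items above them.
\item \textbf{Problem B\dn\ (items from above).} \texttt{HandicapUCB} matches this bound without signaling. Untuned, it has regret $\tO(\sqrt{LT})$ for all $K,L,T$, and a player needs to know neither $v$, nor $K$, nor its own position.
\item \textbf{Problem C\dn\ (own clicks only).} \texttt{BlindUCB} attains the same leading term with simultaneous moves, undetected duplicates and no lower bound on the click probabilities.
\end{itemize}
We also find the optimal instance-dependent constant. For equal termination probabilities, players who see only their own clicks attain exactly the centralized one.

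Sections~\ref{sec:problem} and~\ref{sec:main} give the model and the results, and Section~\ref{sec:related} reviews earlier work. All proofs are in the appendix.

\section{Problem Statements}\label{sec:problem}

\subsection{Single-Agent DCM Bandits}

There are $L\ge\max\{K,2\}$ items with unknown attraction probabilities. For the analysis we label them so that $w_1\ge\dots\ge w_L$. In each round a list $A=(a_1,\dots,a_K)$ is shown to a new user, who starts at slot~1. At slot $k$ the user clicks with probability $\widetilde w_k$, where $\widetilde w_k=w_{a_k}$ if $a_k$ does not appear higher in the list and $\widetilde w_k=0$ otherwise. After a click the user leaves satisfied with probability $v_k$. Otherwise the user examines the next slot.

We assume $1\ge v_1\ge\dots\ge v_K\ge0$ with $v_1>0$, and write $V=\|v\|_1$. The cascade model is $v\equiv1$. Slot $k$ is examined with probability
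\[
x_k(A)=\prod_{j<k}(1-v_j\widetilde w_j),
\]
and the user is left unsatisfied with probability $F(A)=x_{K+1}(A)$. The list $(1,\dots,K)$ attains the minimum $F^\star$ of $F$. We put $\Delta(A)=F(A)-F^\star$ and
\[
R_T=\E\sum_{t=1}^T\Delta(A_t).
\]
The \emph{feedback of a slot} records whether it was examined and whether it was clicked. A centralized learner chooses the whole list and sees the feedback of every slot.

\subsection{One Player per Slot}

Player $k$ chooses $a_k$. The players know $L$, $T$ and, unless stated otherwise, $v$. They may agree on a protocol and a random seed in advance, but have no communication channel.

\paragraph{Problem A\dn: Action asymmetry.}
Player $k$ sees the feedback of slots $1,\dots,k$, but no other player's item.

\paragraph{Problem B\dn: Reward asymmetry.}
The list is filled from the top. Player $k$ sees $a_1,\dots,a_{k-1}$ before choosing, and afterwards sees the feedback of slot $k$ only.

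\paragraph{Problem C\dn: Both.}
The players choose simultaneously. Player $k$ sees only whether slot $k$ was clicked. It cannot tell an unattractive item from a duplicate or from a slot that the user never reached.

A protocol is \emph{one-way} if each player $k$ uses at most the seed, its own randomness, and the items and feedback seen so far in slots $1,\dots,k$. This covers all three problems. An item is \emph{available} to player $k$ if it is not among $a_1,\dots,a_{k-1}$.

We write $\kl$ for Bernoulli relative entropy and set $\lambda=10\log(2LT)$. The notation $\tO$ hides absolute constants and powers of $\lambda$.

\section{Main Results}\label{sec:main}

\subsection{Problem A\dn: Information Asymmetry in Actions}

The first $k$ players of a one-way protocol form a closed system. They must find the best items from $k$ slots' worth of data, however much is learned further down.

\begin{theorem}\label{thm:lower}
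Let $L\ge4K$. There is an absolute constant $c>0$ such that, for $T\ge L(1+V)$, every one-way protocol satisfies
\[
\sup_wR_T\ge\frac{c\,\Psi\sqrt{LT}}{\sqrt{1+\log K}} .
\]
For $T\ge L$, every centralized learner satisfies
\[
\sup_wR_T\ge c\,v_K\sqrt{KLT/(1+V)}.
\]
\end{theorem}

The algorithm of the next subsection gives the matching upper bound for Problem A\dn\ too. With a shared seed, player $k$ can recompute the items above it from their feedback.

\subsection{Problem B\dn: Information Asymmetry in Rewards}

If every player looks for its best available item, the catalogue is explored $K$ times. This is wasteful, because a good item that one player overlooks can be picked up by a player further down.

We therefore give each player an independent random handicap against every item (Algorithm~\ref{alg:h}). Suppose item $e$ has been examined $n$ times in slot $k$, with click frequency $\widehat w$. Let
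\begin{equation}\label{eq:ucb}
\UCB_k(e)=\min\Bigl\{1,\bigl(\sqrt{\widehat w}+\sqrt{\lambda/n}\bigr)^2\Bigr\},
\end{equation}
with $\UCB_k(e)=1$ if $n=0$.

\begin{algorithm}[t]
\caption{\texttt{HandicapUCB} (player $k$)}\label{alg:h}
\begin{algorithmic}[1]
\REQUIRE Handicap scale $H_k$
\STATE Draw a uniform permutation $\sigma_k$ of $\{1,\dots,L\}$
\FOR{$t=1$ \textbf{to} $T$}
\STATE Show the available item $e$ maximizing $\UCB_k(e)-H_k\sigma_k(e)/L$
\STATE If slot $k$ is examined, update the statistics of $e$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let every player use \texttt{HandicapUCB}. The following hold for all $K,L,T,v,w$.
\begin{enumerate}
\item[(a)] If $H_k=\sqrt{L/T}$ for all $k$, then $R_T=\tO(\sqrt{LT})$. Moreover, no player can gain more than $\tO(\sqrt{LT})$ expected clicks for itself by deviating.
\item[(b)] If $H_k=h/v_k$ with $h=\Psi\sqrt{L/T}$, then
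\[
R_T=\tO\bigl(\Psi\sqrt{LT}+VL\bigr).
\]
The term $VL$ can be omitted if $v_1=\dots=v_K$.
\end{enumerate}
In (b), a player with $v_k=0$ shows any available item.
\end{theorem}

For $L\ge4K$, the minimax regret of Problems A\dn\ and B\dn\ is thus $\widetilde\Theta(\Psi\sqrt{LT})$ once $T\ge KL(1+V)$. For equal termination probabilities, $T\ge L$ suffices.

To see why $K$ disappears, take $v\equiv1$ and consider the $j$-th player from the bottom. It does no harm as long as it shows one of the $j$ best available items. One of these has handicap about $H/j$, which costs $TH/j$. Its mistakes matter only at attraction levels up to about $1/j$, since otherwise $j$ such items almost surely satisfy the user. At that variance, exploration costs $\tO(L/(jH))$. Both costs sum over $j$ to a harmonic series.

\subsection{Problem C\dn: Information Asymmetry in Both}

Now a player must find out which items are taken and how often its slot is reached. Both can be sent down the list through duplicates.

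A \emph{sweep} has one round for each ordered pair $(d,e)$ of distinct items. To pass a bit from player $j$ to player $k>j$, player $k$ shows $e$. Player $j$ shows $e$ for bit~0 and $d$ for bit~1, and everyone else shows $d$. Under bit~0 the receiver cannot be clicked. Under bit~1 its expected number of clicks in a sweep is
\begin{equation}\label{eq:Q}
Q=\sum_{d\ne e}(1-v_1w_d)\,w_e .
\end{equation}
This channel can be arbitrarily slow, but only when every list is nearly optimal.

\begin{lemma}\label{lem:channel}
After a calibration costing regret $O(K^2L^2\lambda)$, a player can send a scheduled bit to any lower player for regret $O(KL^2\lambda)$. These bounds hold, and all bits sent within $T$ rounds arrive correctly, except with probability $O(Te^{-\lambda})$.
\end{lemma}

Algorithm~\ref{alg:b} keeps the list fixed during blocks of $\tau=\lceil T^{3/5}\rceil$ rounds. To make such long blocks safe, player~1 first shows each item $n_0=\lceil T^{2/5}\rceil$ times. Its click frequencies $\widehat w_e$ give intervals
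\[
[w_e^-,w_e^+]=\{y:n_0\kl(\widehat w_e,y)\le\lambda\}.
\]
Put $h=\Psi\sqrt{L/T}$, $\varepsilon=\sqrt{\lambda/n_0}$ and $\delta=2h+8K\varepsilon^2$, and let $w^-_{(k)}$ be the $k$-th largest lower endpoint. The players bound the examination probabilities by $\bar x_1=1$ and
\begin{equation}\label{eq:xbar}
\bar x_{k+1}=\min\bigl\{1,(1+\tfrac1K)\bar x_k(1-v_kw^-_{(k)})+\delta\bigr\}.
\end{equation}

Suppose player $k$ has shown $e$ in $n$ rounds of earlier blocks, during which slot $j$ received $Y_j$ clicks. Then $Z=n-\sum_{j<k}v_jY_j$ estimates the number of examinations. In place of~\eqref{eq:ucb}, let $\UCB_k(e)$ be the largest $y\in[w_e^-,w_e^+]$ with
\begin{equation}\label{eq:ucb2}
yZ-Y_k\le3\sqrt{y\lambda n}+K\lambda ,
\end{equation}
or $w_e^-$ if there is none.

\begin{algorithm}[t]
\caption{\texttt{BlindUCB}}\label{alg:b}
\begin{algorithmic}[1]
\STATE Calibrate the channel
\STATE Each player $k$ draws an independent uniform permutation $\sigma_k$
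\STATE Player 1 shows each item $n_0$ times and sends the counts to everyone
\WHILE{rounds remain}
\FOR{$k=1$ \textbf{to} $K$}
\STATE Player $k$ picks the available item $e$ maximizing $v_k\bar x_k\UCB_k(e)-h\,\sigma_k(e)/L$
\STATE It sends $e$, and its click count in the last block, to all lower players
\ENDFOR
\STATE Show the resulting list for $\tau$ rounds
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:blind}
In Problem C\dn, for every $w\in[0,1]^L$, \texttt{BlindUCB} satisfies
\[
R_T=\tO\bigl(\Psi\sqrt{LT}+K^3L^3T^{2/5}\bigr).
\]
\end{theorem}

The algorithm needs no shared seed. For $L\ge4K$, all three problems therefore have the same minimax rate once $T$ exceeds a polynomial in $L$ and $1/\Psi$.

\subsection{The Exact Logarithmic Regret}

Fix $K$, $L$ and $v$. A family of protocols, one for each horizon, is \emph{consistent} if $R_T=o(T^a)$ for every $w$ and every $a>0$. Let $q_k(A,e)$ be the probability that the first copy of $e$ in $A$ is examined, if that copy lies in slots $1,\dots,k$, and zero otherwise.

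For $1>w_1>\dots>w_L>0$, let $C(w)$ be the minimum of $\sum_Az_A\Delta(A)$ over $z\ge0$ subject to
\begin{equation}\label{eq:lp}
\kl(w_e,w_k)\sum_Az_A\,q_k(A,e)\ge1
\end{equation}
for all $k\le K$ with $v_k>v_{k+1}$ and all $e>k$. Here $v_{K+1}=0$. In words, the evidence that $e$ does not belong in the top $k$ must be collected within the top $k$ slots.

\begin{theorem}\label{thm:exact}
Every consistent one-way family satisfies $\liminf R_T/\log T\ge C(w)$ at every such $w$. In each of the following cases, a single consistent family attains $R_T/\log T\to C(w)$ at all of them.
\begin{enumerate}
\item[(a)] $v_1>\dots>v_K>0$, in Problems A\dn\ and B\dn.
\item[(b)] $v\equiv\gamma$, in all three problems. In this case
\[
C(w)=\gamma\prod_{i<K}(1-\gamma w_i)\sum_{e>K}\frac{w_K-w_e}{\kl(w_e,w_K)},
\]
and the lower bound also holds for centralized learners.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

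\emph{Dividing the page is nearly free when the slots are comparable.} If $v_1/v_K$ is bounded, our upper bounds meet the centralized lower bound of Theorem~\ref{thm:lower} up to logarithms at long horizons. If $v_1=v_K$, even the coefficient of $\log T$ is unchanged.

\emph{Otherwise the direction of information can cost $\sqrt K$.} Take $v=(\frac12,0,\dots,0)$ and $K\ge2$. A centralized learner can cycle through the catalogue in the lower slots and show the empirical best item on top. It has about $Kt/L$ samples per item at time $t$, and hence regret $\tO(\sqrt{LT/K})$. One-way players need $\widetilde\Omega(\sqrt{LT})$.

\section{Related Work}\label{sec:related}

\paragraph{Click-model bandits.}
Vial et al.~\cite{vial} proved the centralized $\sqrt{LT}$ rate for cascades and showed that variance-aware confidence bounds are essential to it. We use that insight. Combes et al.~\cite{combes} obtained the centralized constant of Theorem~\ref{thm:exact}(b) for $\gamma=1$. Katariya et al.~\cite{katariya} gave gap-dependent bounds for the DCM, and our Lemma~\ref{lem:swap} refines their decomposition along the differences $v_m-v_{m+1}$. Ranked bandits~\cite{radlinski} have $(1-1/\mathrm e)$-approximate regret $\tO(K\sqrt{LT})$, for more general users than ours. Program~\eqref{eq:lp} is a one-way version of the programs in~\cite{lai,graves}.

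\paragraph{Unequal treatment of arms.}
Subtracting arm-dependent penalties from an optimistic index is an idea of Lattimore~\cite{pareto}. Random subsampling is used for bandits with many good arms~\cite{zhu} and to speed up greedy selection~\cite{mirza}. Our use of independent random penalties is to divide exploration among players who exchange no data.

\paragraph{Decentralized and multiplayer bandits.}
The three asymmetries originate in~\cite{chang} and were brought to click models by~\cite{wsc}. Signaling by collisions is due to~\cite{sic}, and was adapted to unknown reward scales without collision sensing in~\cite{huang,pacchiano}. Lemma~\ref{lem:channel} follows that approach. Gan~\cite{gan} treats adversarial rewards, with regret $\tO(K^{3/2}\sqrt{LT})$ in our notation. In these models a collision affects both players. One-sided collisions occur in matching markets with serial dictatorship~\cite{sank}. There the players have different preferences and are told when they are blocked, and regret is measured against a stable matching.

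\section{Conclusion}

When each slot has its own player, the long-horizon minimax regret is the same for all three asymmetries. It is set by the direction in which information can travel. In the cascade model, per-slot learners can match a centralized ranker both in minimax rate and in the exact logarithmic constant.

\paragraph{Open problems.}
The lower-order term in Theorem~\ref{thm:blind} is large, and \texttt{BlindUCB} needs to know $v$. We do not know whether either can be avoided. The exact constant remains open for partially tied $v$, and for unequal $v$ in Problem C\dn. Finally, monotonicity of $v$ is a real restriction here, since without it an upper player would have to leave the best items to others.

\appendices

\section{Important Lemmas}

We use the following standard facts~\cite{book,freedman}.
\begin{itemize}
\item \emph{Chernoff.} The mean $\widehat w$ of $n$ independent Bernoulli$(w)$ variables has $n\kl(\widehat w,w)>s$ with probability at most $2\mathrm e^{-s}$. Also,
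\[
\kl(a,b)\ge(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2 .
\]
\item \emph{Freedman.} A sum of $n$ martingale differences, bounded by $B$ in absolute value and with conditional variances at most $s$, exceeds $\sqrt{2ns\lambda}+B\lambda$ with probability at most $\mathrm e^{-\lambda}$.
\item \emph{Pinsker and Bretagnolle--Huber.} If two laws $P,P'$ have relative entropy $I$, their total variation distance is at most $\sqrt{I/2}$, and $P(G)+P'(G^c)\ge\frac12\mathrm e^{-I}$ for every event $G$.
\end{itemize}

Under a one-way protocol, the history of slots $1,\dots,k$ evolves without reference to the other slots. If $w'$ differs from $w$ only at item $e$, the chain rule gives the relative entropy of this history as
\begin{equation}\label{eq:chain}
\kl(w_e,w'_e)\,\E_w\sum_tq_k(A_t,e).
\end{equation}

Set $v_n=0$ for $n>K$, and define $d_m=v_m-v_{m+1}$ and
\[
V_{k,n}=\sum_{j=k}^nv_j,\qquad p_{k,n}=\frac8{1+V_{k,n}} .
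\]
We write $m\vee e=\max\{m,e\}$. The symbol $\sum_{k,m}$ denotes the sum over $1\le k\le m\le K$.

\begin{lemma}\label{lem:swap}
Let $A$ have no duplicates, and let $u_{k,m}$ be the $(m-k+1)$-th largest attraction available to player $k$. There are numbers $D_{k,m}\in[0,1]$ such that
\[
\Delta(A)=\sum_{k,m}d_m\,x_k(A)\,D_{k,m}\,(u_{k,m}-w_{a_k})_+ .
\]
Whenever $u_{k,m}>w_{a_k}$, they satisfy
\[
u_{k,m}D_{k,m}\le p_{k,m},\qquad w_{a_k}D_{k,m}\le p_{k,m\vee a_k}.
\]
They are positive if $w_1<1$.
\end{lemma}

\begin{proof}
Let $A^k$ be the ordering of all $L$ items that agrees with $A$ in positions $1,\dots,k$ and continues in increasing order of label. Then $\Delta(A)=\sum_k[F(A^k)-F(A^{k-1})]$.

Let $y=w_{a_k}$, and let $n$ be the position of $a_k$ in $A^{k-1}$. All smaller labels precede it there, so $n\ge a_k$. We turn $A^k$ into $A^{k-1}$ by swapping positions $m$ and $m+1$ for $m=k,\dots,n-1$. With $u=u_{k,m}$,
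\begin{multline*}
(1-v_my)(1-v_{m+1}u)-(1-v_mu)(1-v_{m+1}y)\\
=d_m(u-y).
\end{multline*}
So this swap lowers $F$ by $x_kD_{k,m}d_m(u-y)$, where $D_{k,m}$ is the product of the factors at all other positions from $k$ on. For $m\ge n$ we have $u_{k,m}\le y$, and we set $D_{k,m}=1$. This proves the identity.

At the time of the swap, positions $k,\dots,m-1$ hold attractions at least $u$, and positions $k,\dots,n$ hold attractions at least $y$. Hence
\[
D_{k,m}\le\min\bigl\{\mathrm e^{-u(V_{k,m}-1)},\ \mathrm e^{-y(V_{k,m\vee a_k}-2)}\bigr\}.
\]
For $z\in[0,1]$ and $S\ge0$ we have $z\mathrm e^{-z(S-2)}\le\mathrm e^3z\mathrm e^{-z(1+S)}\le8/(1+S)$, which gives both bounds.
\end{proof}

Applying the lemma to the first $k-1$ slots shows that $x_k(A)\ge x_k^\star:=\prod_{j<k}(1-v_jw_j)$.

\begin{lemma}\label{lem:sums}
Call slot $k$ negligible if $v_k<\beta:=v_1/(KT)$. Then
\begin{align}
\sum_{k,m}\frac{d_m}{m-k+1}+\sum_{k,m}d_mp_{k,m}&=\tO(1),\label{eq:s1}\\
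\sum_{k,m:\ v_k\ge\beta}\frac{d_m}{v_k(m-k+1)}&=\tO(1),\label{eq:s2}\\
\sum_{k,m}d_mv_k\sum_{e=1}^Lp_{k,m\vee e}&=\tO(L\Psi^2).\label{eq:s3}
\end{align}
Over $T$ rounds, negligible slots contribute at most $v_1\le\Psi\sqrt{2L}$ to the sum in Lemma~\ref{lem:swap}.
\end{lemma}

\begin{proof}
The first sum in~\eqref{eq:s1} is at most $1+\log K$. Since $V_{k,m}\ge(m-k+1)v_m$, the second is at most $8\sum_{j\le K}\int_0^1\frac{dz}{1+jz}=\tO(1)$. In~\eqref{eq:s2} we have $v_k\ge\max\{v_m,\beta\}$, so the sum is at most $(1+\log K)\int_0^{v_1}\frac{dz}{\max\{z,\beta\}}=\tO(1)$.

For~\eqref{eq:s3}, monotonicity of $v$ gives $p_{k,e}\le Lp_{k,K}/(e-k+1)$ when $e\ge k$. Therefore
\begin{equation}\label{eq:two}
\sum_ep_{k,m\vee e}\le m\,p_{k,m}+\tO(L)\,p_{k,K}.
\end{equation}
Comparison with an integral gives, for each $m$,
\begin{equation}\label{eq:log}
\sum_{k=1}^mv_kp_{k,m}\le8\log(1+V)=\tO\Bigl(\frac V{1+V}\Bigr).
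\end{equation}
Since $\sum_mm\,d_m=V$ and $V^2\le L\|v\|_2^2$, the first term of~\eqref{eq:two} contributes $\tO(L\Psi^2)$.

The second term contributes $\tO(L)\sum_kv_k^2p_{k,K}$. The sequence $v_k$ is nonincreasing and $p_{k,K}$ is nondecreasing. Chebyshev's sum inequality with weights $v_k$, followed by~\eqref{eq:log}, gives
\[
\sum_kv_k^2p_{k,K}\le\frac{\|v\|_2^2}V\sum_kv_kp_{k,K}=\tO(\Psi^2).
\]
The last claim holds because slot $k$ contributes at most $\sum_{m\ge k}d_m=v_k$ in each round.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
For the first bound, choose $k$ to maximize $kv_k^2$, so that $kv_k^2\ge\|v\|_2^2/(1+\log K)$. For the second, take $k=K$. Put $k'=\min\{4k,K\}$. In both cases $v_{k'+1}\le v_k/2$, and~\eqref{eq:chain} applies to the first $k'$ slots. Let
\[
p=\frac1{4(1+V)},\qquad\eta=\frac1{28}\sqrt{\frac{pL}{kT}}\le p .
\]
Make each item \emph{good} independently with probability $k/L\le\frac14$. Good items have attraction $p+\eta$ and the others have attraction $p$. Let $G$ be the number of good items, and let $c_t$ be the number of them in the first $k'$ slots of $A_t$.

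\textbf{Regret of one round.}
Put $g_i=\int_p^{p+\eta}\frac{v_i\,dy}{1-v_iy}$. Replacing an ordinary item in slot $i$ by a good one lowers $\log F$ by $g_i$. The $g_i$ are nonincreasing, $g_k\ge v_k\eta$, and $g_{k'+1}\le g_k/2$. Duplicates only increase $F$. Hence
\begin{align*}
\log\frac{F(A_t)}{F^\star}&\ge\sum_{i=1}^{G-c_t}(g_{c_t+i}-g_{k'+i})\\
&\ge\frac{v_k\eta}2\bigl(\min\{G,k\}-c_t\bigr)_+ .
\end{align*}
Since $F^\star\ge1-2pV\ge\frac12$, it follows that
\[
\Delta(A_t)\ge\frac{v_k\eta}4\bigl(\min\{G,k\}-c_t\bigr).
\]
As $G$ has mean $k$ and variance at most $k$, we have $\E\min\{G,k\}=k-\frac12\E|G-k|\ge k/2$.

\textbf{Information.}
Let $N_e$ count the rounds with $e$ in the first $k'$ slots, and let $\nu_e=\E[N_e\mid e\text{ not good}]$. Then $\sum_e\nu_e\le\frac43k'T$. We have $\kl(p,p+\eta)\le2\eta^2/p$. Apply~\eqref{eq:chain} and Pinsker's inequality given the types of the other items, and then Jensen's inequality. This yields
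\[
\E[N_e\mid e\text{ good}]\le\nu_e+T\sqrt{\eta^2\nu_e/p}.
\]
Multiply by $k/L$, sum over $e$, and use Cauchy--Schwarz:
\[
\E\sum_tc_t\le kT\Biggl(\frac{4k'}{3L}+\sqrt{\frac{4\eta^2k'T}{3pL}}\Biggr)\le kT\Bigl(\frac13+\frac1{12}\Bigr).
\]
The average regret is therefore at least
\[
\frac{v_k\eta kT}{48}=\frac{v_k}{2688}\sqrt{\frac{kLT}{1+V}},
\]
which gives both bounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Call a round \emph{valid} if, at its start, every estimate satisfies $|\sqrt{\widehat w}-\sqrt{w_e}|\le\sqrt{\lambda/n}$. Some round is invalid with probability at most $2KLT\mathrm e^{-\lambda}$. Since $\Delta\le V$, invalid rounds contribute at most $\Psi$ to the regret. In a valid round, the excess $b=\UCB_k(e)-w_e$ satisfies
\begin{equation}\label{eq:b}
0\le b\le\min\bigl\{1,\ 4\sqrt{w_e\lambda/n}+4\lambda/n\bigr\}.
\end{equation}

Fix $k\le m$. Write $u=u_{k,m}$, $D=D_{k,m}$ and $\theta_e=H_k\sigma_k(e)/L$. Let $e$ be the item shown in a valid round. Let $e^*$ be the item of smallest handicap among the $m-k+1$ best available ones, with ties in attraction broken by label. The choice of $e$ gives
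\[
u\le\UCB_k(e^*)\le w_e+b-\theta_e+\theta_{e^*},
\]
and so
\begin{equation}\label{eq:split}
(u-w_e)_+\le\theta_{e^*}+\mathbf 1\{u>w_e\}\min\{u,(b-\theta_e)_+\}.
\end{equation}

\textbf{Handicap term.}
The items in slots $1,\dots,k-1$ are independent of $\sigma_k$, because nothing that player $k$ does reaches the players above. The minimum of $\sigma_k$ over a fixed set of $j$ items has mean $(L+1)/(j+1)\le L/j$. Thus in every round
\begin{equation}\label{eq:hand}
\E\,\theta_{e^*}\le\frac{H_k}{m-k+1}.
\end{equation}

\textbf{Exploration term.}
We multiply the last term of~\eqref{eq:split} by $x_kD$ and sum over valid rounds. Validity, $D$ and that term are all determined before the user arrives. In expectation we may therefore replace $x_k$ by the indicator that slot $k$ is examined. Each pair $(e,n)$ then contributes at most once.

If $nw_e\ge\lambda$, then $b\le8\sqrt{w_e\lambda/n}$ by~\eqref{eq:b}. We use
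\begin{equation}\label{eq:int}
\int_0^\infty\bigl(a/\sqrt n-\theta\bigr)_+\,dn=a^2/\theta
\end{equation}
and the bound $D\le p_{k,m\vee e}/w_e$ of Lemma~\ref{lem:swap}. These values of $n$ contribute at most $64\lambda p_{k,m\vee e}/\theta_e$.

If $nw_e<\lambda$, then $b\le16\lambda/(n+1)$. These values of $n$ contribute at most $16\lambda(1+\log T)$. They also contribute at most $16\lambda p_{k,m}/\theta_e$, because at most $16\lambda/\theta_e$ of them have $b>\theta_e$ and each contributes at most $uD\le p_{k,m}$.

Finally, $\E[1/\theta_e]\le(1+\log L)/H_k$. Summing over valid rounds,
\begin{multline}\label{eq:main}
\E\sum_tx_kD\,(u-w_{a_k})_+\le\frac{TH_k}{m-k+1}\\
+\frac{\tO(1)}{H_k}\sum_ep_{k,m\vee e}+\tO(L)\min\Bigl\{1,\frac{p_{k,m}}{H_k}\Bigr\}.
\end{multline}

\textbf{Regret bound.}
By Lemma~\ref{lem:swap}, it remains to multiply~\eqref{eq:main} by $d_m$ and sum over $k\le m$.

In (a), write $H$ for the common scale. Since $p_{k,m\vee e}\le p_{k,m}$, equation~\eqref{eq:s1} gives $\tO(TH+L/H)=\tO(\sqrt{LT})$.

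In (b), set the negligible slots aside. By~\eqref{eq:s2}, \eqref{eq:s3} and $\sum_{k,m}d_m=V$, the rest is $\tO(Th+L\Psi^2/h+VL)$. If $v\equiv\gamma$, only $m=K$ contributes and $\Psi^2=\gamma V/(1+V)$. By~\eqref{eq:log}, the last term of~\eqref{eq:main} then also sums to $\tO(L\Psi^2/h)$.

\textbf{Deviations.}
Player $k$ cannot influence $x_k$ or $u_{k,k}$, so no strategy earns it more than $\E\sum_tx_ku_{k,k}$ clicks. The derivation of~\eqref{eq:main} remains valid with $D$ and every $p$ replaced by~1. Taking $m=k$ bounds the player's shortfall by $\tO(TH+L/H)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:channel}}

\begin{proof}
Every list has $\Delta(A)\le\min\{Kw_1,\,1-v_1w_L\}$, and $Q\ge(1-v_1w_L)w_1$. One of the two factors in this product is at least $\frac12$. Hence
\begin{equation}\label{eq:cheap}
\Delta(A)\le2KQ\quad\text{for every list }A.
\end{equation}

Player~1 can sample the summands of~\eqref{eq:Q} alone. It shows $d$ and then $e$, and tosses a coin with heads probability $v_1$. The trial succeeds if $e$ is clicked, unless $d$ was clicked and the coin shows heads.

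In attempt $s=0,1,\dots$, player~1 makes $2^s$ trials for each pair. The number of successes is a sum of independent Bernoulli variables with mean $2^sQ$. It then sends every other player one bit, using $2^s$ sweeps. The bit is 1 if there were at least $8\lambda$ successes. A receiver reads 1 if it is clicked at least once. Calibration ends at the first 1, and all later bits use the same $s$.

By the multiplicative Chernoff bounds, each attempt sends 0 if $2^sQ\le\lambda$ and sends 1 if $2^sQ\ge16\lambda$, except with probability $\mathrm e^{-\lambda}$. Thus every attempt has $s=0$ or $2^sQ\le32\lambda$, and a 1 is sent only when $2^sQ>\lambda$. A transmitted 1 is then missed with probability at most $\mathrm e^{-\lambda}$, and a 0 is never misread.

By~\eqref{eq:cheap} and $\Delta\le1$, a bit costs $O(KL^2\lambda)$. Attempt $s$ lasts $O(2^sKL^2)$ rounds, so calibration costs $O(K^2L^2\lambda)$, whether or not it ends before round $T$.
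\end{proof}

\section{Proof of Theorem~\ref{thm:blind}}

\begin{proof}
We work on the event that Lemma~\ref{lem:channel} applies, that every interval $[w_e^-,w_e^+]$ contains $w_e$, and that~\eqref{eq:freed} below holds. The complement has probability $O(KLT\mathrm e^{-\lambda})$ and adds $O(1)$ to the regret.

The initial sampling costs at most $Ln_0$. The players send $\tO(KL+K^2T^{2/5})$ bits, which together with calibration cost $\tO(K^3L^3T^{2/5})$. It remains to bound the regret within blocks, where the lists have no duplicates.

\textbf{Examination probabilities.}
The lower bound on $\kl$ gives $w_e^+-w_e^-\le4\varepsilon$ and $\sqrt{1-w_e^-}\le\sqrt{1-w_e^+}+2\varepsilon$. Squaring the latter, we obtain for every $k$
\begin{equation}\label{eq:rel}
1-v_kw_e^-\le(1+\tfrac1K)(1-v_kw_e^+)+8K\varepsilon^2 .
\end{equation}
We show below that $\UCB_k(e)\ge w_e$ always. Given this, we claim that every block's list satisfies
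\begin{equation}\label{eq:reach}
x_k\le\bar x_k\le\mathrm e^2(x_k^\star+3K\delta).
\end{equation}

The first inequality follows by induction on $k$. One of the best $k$ items is available, so the chosen item has $v_k\bar x_k\UCB_k(a_k)\ge v_k\bar x_kw_k-h$. By~\eqref{eq:rel},
\begin{align*}
x_{k+1}&\le(1+\tfrac1K)\bar x_k\bigl(1-v_k\UCB_k(a_k)\bigr)+8K\varepsilon^2\\
&\le(1+\tfrac1K)\bar x_k(1-v_kw_k)+\delta .
\end{align*}
Since $w_k\ge w^-_{(k)}$ and $x_{k+1}\le1$, this gives $x_{k+1}\le\bar x_{k+1}$.

For the second inequality, apply~\eqref{eq:rel} to the best $k$ items. This gives $1-v_kw^-_{(k)}\le(1+\frac1K)(1-v_kw_k)+8K\varepsilon^2$. By~\eqref{eq:xbar},
\[
\bar x_{k+1}\le(1+\tfrac1K)^2\bar x_k(1-v_kw_k)+3\delta,
\]
and iterating proves~\eqref{eq:reach}.

\textbf{Confidence bounds.}
Consider one round of a block with $e$ in slot $k$. Let $c_j$ be the click indicators, and put $S=\sum_{j<k}v_jc_j$. Then $\E S=1-x_k$ and $\E c_k=x_kw_e$.

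Given a click in slot $j$, the later terms of $S$ have expected sum at most $1-v_j$, because that sum is the probability of terminating in one of those slots. Therefore
\[
\E S^2\le\sum_{j<k}v_j\E c_j\,\bigl(v_j+2(1-v_j)\bigr)\le2\E S ,
\]
and so $\E(1-S)^2\le1$. It follows that $c_k-w_e(1-S)$ and $x_k-(1-S)$ are centered, are bounded by $K$, and have variances at most $4w_e$ and $1$ respectively.

Apply Freedman's inequality to the first $n$ such rounds, for every $k$, $e$ and $n$. Using $x_k\ge x_k^\star$,
\begin{equation}\label{eq:freed}
\begin{aligned}
|Y_k-w_eZ|&\le3\sqrt{w_e\lambda n}+K\lambda,\\
nx_k^\star-Z&\le2\sqrt{\lambda n}+K\lambda .
\end{aligned}
\end{equation}
So $w_e$ satisfies~\eqref{eq:ucb2}. With $y=\UCB_k(e)$, the excess $b=y-w_e$ thus lies in $[0,4\varepsilon]$.

Adding~\eqref{eq:ucb2} to the first line of~\eqref{eq:freed} gives $bZ\le6\sqrt{y\lambda n}+2K\lambda$. Since $b\le\sqrt y\le1$, the second line then gives $b\,nx_k^\star\le8\sqrt{y\lambda n}+3K\lambda$. By~\eqref{eq:reach} and $y\le w_e+4\varepsilon$, for $n\ge1$,
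\begin{equation}\label{eq:width}
\bar x_kb\le60\sqrt{\frac{w_e\lambda}n}+O\Bigl(\sqrt{\frac{\varepsilon\lambda}n}+\frac{K\lambda}n+K\delta\varepsilon\Bigr).
\end{equation}

\textbf{Regret bound.}
Fix a slot $k$ that is not negligible and $m\ge k$. Put $\theta_e=h\sigma_k(e)/(v_kL)$. As in~\eqref{eq:split}, and using $x_k\le\bar x_k$, the shown item $e$ satisfies
\[
x_k(u_{k,m}-w_e)_+\le\theta_{e^*}+\mathbf 1\{u_{k,m}>w_e\}(\bar x_kb-\theta_e)_+ .
\]
The players above are still independent of $\sigma_k$, so~\eqref{eq:hand} holds with $H_k=h/v_k$.

Multiply the last term by $D_{k,m}$ and sum over rounds. The first block with $e$ contributes at most $4\varepsilon\tau$. Later blocks have $n=\tau,2\tau,\dots$. By~\eqref{eq:int} and Lemma~\ref{lem:swap}, the leading term of~\eqref{eq:width}, less $\theta_e$, contributes at most $3600\lambda p_{k,m\vee e}/\theta_e$ over these blocks. Summed over all items, the first blocks and the remainder in~\eqref{eq:width} contribute
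\[
\tO\bigl(L(\varepsilon\tau+\sqrt{\varepsilon T}+K)+K\delta\varepsilon T\bigr)=\tO(K^2LT^{2/5}).
\]
Thus~\eqref{eq:main} holds with its last term replaced by $\tO(K^2LT^{2/5})$. Lemmas~\ref{lem:swap} and~\ref{lem:sums} finish the proof as in Theorem~\ref{thm:upper}(b).
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
In this proof, constants may depend on $K,L,v,w$.

\textbf{Lower bound.}
Let $v_k>v_{k+1}$. When the attractions are distinct and lie in $(0,1)$, every optimal list has the best $k$ items in its first $k$ slots. Indeed, a duplicate in a slot with positive termination probability can be strictly improved, and other duplicates can be replaced at no cost. For a list without duplicates, take the first $j\le k$ with $a_j>k$. Then $u_{j,k}\ge w_k>w_{a_j}$, and Lemma~\ref{lem:swap} gives $\Delta>0$.

Fix $e>k$, and obtain $w'$ by raising $w_e$ to slightly above $w_k$. Let $G$ be the event that $e$ is in the first $k$ slots in more than $T/2$ rounds. It depends only on the history of those slots. Consistency gives $P_w(G)+P_{w'}(G^c)\le T^{-1+o(1)}$. By the Bretagnolle--Huber inequality, \eqref{eq:chain} is at least $(1-o(1))\log T$.

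Now let $w'_e\downarrow w_k$. The expected numbers of plays of the lists, divided by $\log T$, satisfy each constraint~\eqref{eq:lp} up to a factor $1-o(1)$. Hence $\liminf R_T/\log T\ge C(w)$. For $k=K$ the argument applies to centralized learners too.

\textbf{The formula in (b).}
Only $k=K$ gives constraints. For $e>K$ put $r_e=(1-\gamma w_e)/(1-\gamma w_K)$. Each such item in a list displaces one of the best $K$, so
\[
\frac{F(A)}{F^\star}\ge\prod_{e\in A,\,e>K}r_e\ge1+\sum_{e\in A,\,e>K}(r_e-1).
\]
Since $q_K\le1$, we get $C(w)\ge\sum_{e>K}F^\star(r_e-1)/\kl(w_e,w_K)$, which is the stated value. It is attained by giving the list $(e,1,\dots,K-1)$ weight $1/\kl(w_e,w_K)$.

\textbf{Protocol.}
Let $\ell=\lceil\log T\rceil$. Messages follow a fixed timetable that all players obey. Each bit takes $\lceil\sqrt\ell\rceil$ sweeps and is followed by its complement. A click proves that a 1 was sent, so a message is either decoded correctly or known to be lost. There are four stages.
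\begin{enumerate}
\item Player~1 shows each item $\lceil\sqrt\ell\rceil$ times and sends the counts to everyone. Let $\widehat w$ be the click frequencies, and relabel the items in decreasing order of $\widehat w$. The \emph{plan} is an agreed minimizer $\widehat z$ of the program for $\widehat w$. It puts no weight on $(1,\dots,K)$, and in case (b) it is the one just described. The plan is void unless $\widehat w$ has distinct entries in $(0,1)$ and $\sum_A\widehat z_A\le\sqrt\ell$.
\item This stage lasts $\ell^2$ rounds. Players holding a plan show each list $A$ for $\lceil(1+\ell^{-1/10})\widehat z_A\ell\rceil$ rounds. The remaining rounds go to $(1,\dots,K)$ in case (a), and are divided evenly among its $K$ cyclic shifts in case (b).
\item In order from the top, player $k$ \emph{commits} to item $k$ if it holds a plan, has heard that all players above committed, and passes the test below. It sends its decision to all lower players. In case (a) it also sends its Stage~2 examination and click counts for each item.
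\item Committed players show their items from now on. There are $K$ windows of $L\ell^2$ rounds. In window $k$, player $k$, if uncommitted, shows each item $\ell^2$ times and afterwards keeps the one with the most clicks.
\end{enumerate}

The tests use the interval $\{y:n\kl(\mu,y)\le\ell+3\log\ell\}$ for an item with $n$ examinations of its first copy and click frequency $\mu$ in Stage~2. In case (a), player $k$ pools slots $1,\dots,k$ and checks that the interval of item $k$ lies strictly above those of all $e>k$. In case (b), only player~1 tests. It checks from its own clicks that the intervals of items $1,\dots,K$ lie strictly above all the others. So case (b) needs no examination feedback.

\textbf{Consistency.}
Let $w$ be arbitrary. A player commits only if it and everyone above followed the plan, so its data are attributed to the right items. By the Chernoff bound and a union bound over $n\le\ell^2$, all intervals used are correct except with probability $O(1/T)$. The committed players then form a prefix of an optimal list.

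In window $k$ the players above $k$ are no longer changing their items. Except with probability $\mathrm e^{-\Omega(\ell^2)}$, an uncommitted player $k$ therefore finds a best available item. The one exception is when all its click probabilities vanish, and then its choice is immaterial. So the final list is optimal except with probability $O(1/T)$. The expected regret after the first $O(\ell^2)$ rounds is $O(1)$.

\textbf{Leading constant.}
Now let $w$ have distinct entries in $(0,1)$. Stages~1 and~3 last $O(\sqrt\ell\log\ell)$ rounds. With probability $1-\exp(-\Omega(\ell^{1/10}))$, no message is lost and $\|\widehat w-w\|_\infty\le\ell^{-1/5}$.

For large $T$ the labels are then correct. Each coefficient of the program for $\widehat w$ is within a factor $1+O(\ell^{-1/5})$ of the one for $w$. The plan is therefore bounded, and Stage~2 costs $(C(w)+o(1))\ell$.

Except with further probability $\exp(-\Omega(\ell^{3/5}))$, the following also hold in the test for each constraint index $k$. Every item tested for being on top has $\Omega(\ell^2)$ examinations, and its interval lies above $w_k-O(\ell^{-1/2})$. Every $e>k$ has $|\mu-w_e|\le\ell^{-1/5}$ and
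\[
n\ge\bigl(1+\ell^{-1/10}\bigr)\bigl(1-O(\ell^{-1/5})\bigr)\frac{\ell}{\kl(w_e,w_k)} .
\]
Hence $n\kl\bigl(\mu,w_k-O(\ell^{-1/2})\bigr)>\ell+3\log\ell$ for large $T$. All tests pass, every player commits, and Stage~4 costs nothing.

Within the first $O(\ell^2)$ rounds, the exceptional events add $O(\ell^2)\exp(-\Omega(\ell^{1/10}))=o(1)$ to the regret. Thus $R_T\le(C(w)+o(1))\log T$.
\end{proof}

\end{document}
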